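# Iterative Rounding 2-Approximation Algorithms for Survivable Network Design with Half-Capacity Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

Survivable network design asks for a cheapest subgraph containing prescribed numbers of disjoint paths between pairs of terminals. Fleischer, Jain, and Williamson gave 2-approximation algorithms for two versions with vertex failures. In *element connectivity* the requirements are arbitrary, but terminals never fail. In *{0,1,2}-vertex connectivity* terminals may fail, but requirements are at most 2.

We prove one theorem that contains both results and permits terminal failures at arbitrarily high connectivity. Let each demand have a requirement and its own integer vertex capacities, with infinite capacity at its endpoints. We give a 2-approximation algorithm provided that any two demands have the same capacities after truncation at half the smaller of their requirements.

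For example, we can require $r_{ij}$ element-disjoint paths between terminals $i$ and $j$, and also $\rho_{ij}$ such paths after the loss of any one other terminal. The ratio is 2 if all $\rho_{ij}\le r_{ij}/2$, and it is 4 if all $\rho_{ij}\le\lceil r_{ij}/2\rceil$.

One half is the exact threshold for rounding basic solutions of the natural relaxation. For any integer terminal capacity $q\ge1$ and requirement $r>2q$, there are three-terminal instances with residual basic solutions whose values are all arbitrarily small. This includes vertex connectivity with requirement 3. We do not improve the approximation ratio for unrestricted vertex connectivity.

## 1 Introduction

In the survivable network design problem (SNDP) we are given an undirected graph with nonnegative edge costs and a requirement $r_{ij}$ for each pair of terminals. We seek a cheapest subgraph with $r_{ij}$ disjoint paths between every $i$ and $j$. The vertex connectivity version (VC-SNDP) asks for internally vertex-disjoint paths. The element connectivity version (ELC) asks for *element-disjoint* paths, which share no edge and no nonterminal but may share terminals.

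Element connectivity gives no protection against the loss of a terminal, since all the paths of one pair may pass through a terminal of another pair. Vertex connectivity gives full protection, but is hard to approximate. We study how much protection is available at the ratio 2 of element connectivity.

We use the following model. A *demand* $d$ consists of two distinct endpoints, a positive integer requirement $r_d$, and vertex capacities $u_d:V\to[0,\infty]$ that are infinite at the endpoints. Several demands may have the same endpoints. A subgraph *meets* $d$ if it carries a flow of value $r_d$ between the endpoints, with capacity 1 on each edge and $u_d(v)$ on each vertex $v$. For integer capacities, this means $r_d$ edge-disjoint paths of which at most $u_d(v)$ contain $v$. The goal is a cheapest subgraph meeting all demands. We assume that the input graph meets them.

### 1.1 Related Work

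Jain [10] introduced iterative rounding and obtained ratio 2 for edge connectivity. The work closest to ours is that of Fleischer, Jain, and Williamson [7]. They showed that, for a weakly two-supermodular requirement function, every basic solution of the setpair relaxation has an edge of value at least $1/2$. This gives ratio 2 for ELC, a result also obtained by Cheriyan, Vempala, and Vetta [5]. By a separate argument, [7] obtains ratio 2 for VC-SNDP with requirements at most 2.

For VC-SNDP with $n$ vertices and maximum requirement $k$, Chuzhoy and Khanna [6] give ratio $O(k^3\log n)$. A constant ratio is ruled out under standard complexity assumptions [12], and the problem is $k^{\Omega(1)}$-hard to approximate [4]. Better bounds hold for special patterns of requirements. These include $O(k\log k)$ for rooted uniform requirements [14] and a constant for $k$-connected spanning subgraphs [2].

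Basic solutions whose fractional values are all $1/k$ appear in [7]. Aazami, Cheriyan, and Laekhanukit [1] give spanning instances with values $O(1/\sqrt k)$. Both constructions need $k$ to grow.

A graph is *$(2,k)$-connected* if it is $2k$-edge-connected and remains $k$-edge-connected after the deletion of any vertex. This notion comes from Kaneko and Ota [11]. Hörsch and Szigeti [9] study its augmentation problem when any edge may be added at unit cost. It is the uniform spanning case of the backup problem below.

### 1.2 Our Contribution

Call a set of demands *half-consistent* if, for any two demands $a,b$ and every vertex $v$,

$$\min\{u_a(v),m/2\}=\min\{u_b(v),m/2\},\qquad\text{where } m=\min\{r_a,r_b\}.$$

**Theorem 1.1.** *For half-consistent demands whose finite capacities are integers, iterative rounding is a polynomial-time 2-approximation algorithm. If the finite capacities are multiples of $1/2$, it is a 4-approximation algorithm. Both ratios are relative to the setpair relaxation.*

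ELC is half-consistent because all its demands have the same capacities. So is $\{0,1,2\}$-vertex connectivity, because there $m/2\le1$ and every capacity is at least 1. Theorem 1.1 therefore contains both 2-approximation results of [7]. To our knowledge, the following consequences are new.

- **Backup requirements.** We may demand $r_{ij}$ element-disjoint paths, together with $\rho_{ij}$ element-disjoint paths after any single other terminal is deleted. The ratio is 2 when all $\rho_{ij}\le r_{ij}/2$, and 4 when all $\rho_{ij}\le\lceil r_{ij}/2\rceil$. Within these limits the values are arbitrary and may vary from pair to pair.

- **Vertex capacities.** The ratio is 2 for integer vertex capacities common to all demands, provided that each terminal has capacity at least half its largest requirement.

- **Mixed requirements.** Arbitrary ELC requirements and $\{0,1,2\}$-vertex connectivity requirements can be met together with ratio 2. The ratio is also 2 for VC-SNDP when one pair has an arbitrary requirement and all other requirements are at most 2.

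- **A bicriteria guarantee for all of VC-SNDP.** At twice the optimal cost we obtain $r_{ij}$ element-disjoint paths for each pair, with no other terminal on more than $\lceil r_{ij}/2\rceil$ of them.

We also show that the method fails as soon as the capacity of terminals drops below half the requirement (Theorem 7.1). For VC-SNDP with requirement 3, a residual basic solution can have all values $O(1/n)$. This is a statement about basic solutions, not a hardness result.

The proof builds on [7]. Its Lemma 5.4(iii) contains a linear relation among tight cuts with a coefficient of 2, derived there for requirements at most 2. We turn this relation into an inequality on the requirement function. The inequality survives the passage to residual problems, and half-consistency guarantees it at every level of connectivity. The remaining steps follow [7, 10], with the fractional token count of Nagarajan, Ravi, and Singh [13].

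Section 2 fixes notation. Section 3 defines the new class of functions and derives the algorithms. Sections 4 and 5 prove the two structural results behind them. Section 6 treats the running time, and Section 7 gives the counterexamples.

## 2 Preliminaries

Let $G=(V,E)$ have edge costs $c\ge0$. A *setpair* $A=(A_1,A_2)$ consists of two disjoint subsets of $V$. Its *boundary* is $A_0=V-A_1-A_2$, and its *reverse* is $\bar A=(A_2,A_1)$.

Let $\delta(A)$ be the set of edges between $A_1$ and $A_2$, and let $\chi(A)$ be its characteristic vector. We write $x(A)=x\cdot\chi(A)$ and $\delta_F(A)=\delta(A)\cap F$. A setpair *separates* a demand if one endpoint lies in $A_1$ and the other in $A_2$. We write $u(X)$ for $\sum_{v\in X}u(v)$.

We use the max-flow min-cut theorem in the following form.

**Lemma 2.1.** *Give the edges capacities $x\ge0$ and the vertices capacities $u_d$. The maximum flow between the endpoints of $d$ equals the minimum of $x(A)+u_d(A_0)$ over the setpairs $A$ separating $d$.*

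Two setpairs $A,B$ divide $V$ into nine *cells* $V_{ij}=A_i\cap B_j$, for $i,j\in\{0,1,2\}$. Their four *corners* are the setpairs

$$K_{ij}=(A_i\cap B_j,\;A_{3-i}\cup B_{3-j}),\qquad i,j\in\{1,2\}.$$

The boundary of $K_{ij}$ is $V_{00}\cup V_{i0}\cup V_{0j}$. Reversing $A$ or $B$, or exchanging them, permutes the corners.

**Lemma 2.2.** *For all setpairs $A,B$,*

$$\chi(K_{11})+\chi(K_{22})\le\chi(A)+\chi(B),\qquad \chi(K_{11})+\chi(K_{12})\le\chi(A)+2\chi(B).$$

**Proof:** An edge of $\delta(K_{ij})$ joins $V_{ij}$ to $A_{3-i}\cup B_{3-j}$, so it lies in $\delta(A)$ or in $\delta(B)$. This settles the edges counted once on the left.

An edge counted twice in the first inequality joins $V_{11}$ to $V_{22}$, so it lies in both $\delta(A)$ and $\delta(B)$. An edge counted twice in the second joins $V_{11}$ to $V_{12}$, so it lies in $\delta(B)$. ■

## 3 Connectivity with Vertex Capacities

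### 3.1 Formulations

A *requirement function* is a nonnegative function $f$ on setpairs with $f(A)=f(\bar A)$. Its setpair relaxation is

$$\min\ c\cdot x\quad\text{subject to}\quad x(A)\ge f(A)\ \text{ for all }A,\qquad 0\le x\le1.\tag{LP}$$

A set $D$ of demands defines the requirement function

$$f_D(A)=\max\Big(\{0\}\cup\{\,r_d-u_d(A_0): d\in D,\ A\text{ separates }d\,\}\Big).$$

By Lemma 2.1, the integral solutions of (LP) for $f_D$ are exactly the subgraphs meeting all demands.

### 3.2 Loose Two-Supermodularity

**Definition 3.1.** A requirement function $f$ is *loosely two-supermodular* if the following holds whenever $f(A)>0$ and $f(B)>0$. After possibly reversing either setpair and possibly exchanging the two, at least one of these inequalities is satisfied:

$$f(A)+f(B)\le f(K_{11})+f(K_{22}),\tag{1}$$

$$f(A)+2f(B)\le f(K_{11})+f(K_{12}).\tag{2}$$

If $h$ is weakly two-supermodular in the sense of [7], then $f(A)=\max\{0,h(A),h(\bar A)\}$ always satisfies alternative (1), and it defines the same linear program. Hence the case $g=1$ of the next theorem extends Theorem 3.5 of [7]. We prove it in Section 4.

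**Theorem 3.2.** *Let $f$ be loosely two-supermodular and not identically zero. Suppose its values are multiples of $1/g$ for a positive integer $g$. Then every basic feasible solution of (LP) has an edge $e$ with $x(e)\ge1/(2g)$.*

### 3.3 Approximation Algorithms

For $F\subseteq E$, define the *residual function* $f_F(A)=\max\{0,f(A)-|\delta_F(A)|\}$. The *residual LP* is (LP) for $f_F$ on the edge set $E-F$.

**Lemma 3.3.** *If $f$ is loosely two-supermodular, so is $f_F$.*

**Proof:** Suppose $f_F(A)$ and $f_F(B)$ are positive. Then $f(A)$ and $f(B)$ are positive, so after relabeling $f$ satisfies (1) or (2). By Lemma 2.2, the function $|\delta_F|$ satisfies the opposite inequality. Thus $f-|\delta_F|$ satisfies the same inequality as $f$. Replacing $f-|\delta_F|$ by $f_F$ leaves the left side unchanged and does not decrease the right side. ■

The algorithm is Jain's. Start with $F=\emptyset$. While $f_F$ is not identically zero, compute an optimal basic solution $x$ of the residual LP, and add to $F$ all edges with $x(e)\ge1/(2g)$.

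**Theorem 3.4.** *Let $f$ be loosely two-supermodular with values that are multiples of $1/g$, and suppose (LP) is feasible. The algorithm stops within $|E|$ iterations. It returns an integral solution of cost at most $2g$ times the optimum of (LP).*

**Proof:** By Lemma 3.3 and Theorem 3.2, each iteration adds a nonempty set $F'$ of edges. The restriction of $x$ to the remaining edges is feasible for the next residual LP, because $x\le1$. The optimum therefore falls by at least $\sum_{e\in F'}c(e)x(e)\ge c(F')/(2g)$. Summing over the iterations gives the cost bound. At termination $f_F$ is zero, so $F$ is feasible. ■

### 3.4 Implications for Element and Vertex Connectivity

We prove the following lemma in Section 5.

**Lemma 3.5.** *If $D$ is half-consistent, then $f_D$ is loosely two-supermodular.*

Theorem 1.1 follows from Lemma 3.5 and Theorem 3.4 with $g=1$ or $g=2$, together with the running time bound of Section 6.

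In the *backup problem* we are given a set $R$ of terminals and, for pairs $i,j\in R$, integers $r_{ij}\ge1$ and $\rho_{ij}\ge0$. The subgraph $H$ must contain $r_{ij}$ element-disjoint $i$–$j$ paths. For every $w\in R-\{i,j\}$, the graph $H-w$ must contain $\rho_{ij}$ such paths.

**Corollary 3.6.** *The backup problem has a 2-approximation algorithm if all $\rho_{ij}\le r_{ij}/2$. It has a 4-approximation algorithm if all $\rho_{ij}\le\lceil r_{ij}/2\rceil$.*

**Proof:** Create a demand of requirement $r_{ij}$ for each pair. Give nonterminals capacity 1, and give the terminals other than $i,j$ capacity

$$p_{ij}=\max\{r_{ij}-\rho_{ij},\ r_{ij}/2\}.$$

These demands are half-consistent. They agree on nonterminals, and on terminals every truncated capacity equals $m/2$. The capacities are integers in the first case and multiples of $1/2$ in the second.

It remains to check that the demands express the backup problem. For $A$ separating $i$ from $j$, put $\kappa=|\delta_H(A)|+|A_0-R|$ and $\tau=|A_0\cap R|$. The cut condition of the demand is $\kappa+\tau p_{ij}\ge r_{ij}$.

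- For $\tau=0$ it says $\kappa\ge r_{ij}$.
- For $\tau=1$ it says $\kappa\ge\min\{\rho_{ij},r_{ij}/2\}$. Since $\kappa$ is an integer and $\rho_{ij}\le\lceil r_{ij}/2\rceil$, this is equivalent to $\kappa\ge\rho_{ij}$.
- For $\tau\ge2$ it holds automatically.

By Lemma 2.1, applied to $H$ and to each $H-w$, these are exactly the backup conditions. ■

Taking $R=V$, $r_{ij}=2k$, and $\rho_{ij}=k$ gives ratio 2 for the minimum-cost $(2,k)$-connected spanning subgraph problem, for every $k$.

Let $r_v$ denote the largest requirement of a demand with endpoint $v$, and let $r_v=0$ for a nonterminal.

**Corollary 3.7.** *Let $q(v)\ge r_v/2$ for every vertex and $p_d\ge r_d/2$ for every demand, all of these being integers or $\infty$. Suppose $u_d(v)=\min\{q(v),p_d\}$ whenever $v$ is not an endpoint of $d$. Then there is a 2-approximation algorithm.*

**Proof:** Take demands $a,b$, and let $m=\min\{r_a,r_b\}$. We claim that $\min\{u_a(v),m/2\}=\min\{q(v),m/2\}$ for all $v$. If $v$ is not an endpoint of $a$, this holds because $p_a\ge m/2$. If $v$ is an endpoint, then $q(v)\ge m/2$ and both sides equal $m/2$. The same identity holds for $b$, so the demands are half-consistent. ■

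**Corollary 3.8.** *Given any VC-SNDP instance, one can find in polynomial time a subgraph of cost at most twice the optimum with the following property. Each pair $i,j$ has $r_{ij}$ element-disjoint paths, and each other terminal $v$ lies on at most $\lceil\min\{r_{ij},r_v\}/2\rceil$ of them.*

**Proof:** Apply Corollary 3.7 with $q(v)=\max\{1,\lceil r_v/2\rceil\}$ and $p_d=\lceil r_d/2\rceil$. All capacities are at least 1, so every solution of the VC-SNDP instance is feasible for the new instance. ■

**Corollary 3.9.** *Take a half-consistent instance whose finite capacities are positive integers, and add any $\{0,1,2\}$-vertex connectivity requirements. The combined instance has a 2-approximation algorithm.*

**Proof:** If one of two demands is new, then $m/2\le1$. Since all capacities are at least 1, all truncated capacities equal $m/2$. ■

The initial instance may be an ELC instance, or a single vertex connectivity demand with any requirement. This gives the mixed cases listed in Section 1.2.

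## 4 Proof of Theorem 3.2

Let $x$ be a basic feasible solution, and suppose that $x(e)<1/(2g)$ for all $e$. Delete the edges with $x(e)=0$. The solution remains basic, and some edge remains because $f$ is not identically zero.

Call $A$ *tight* if $x(A)=f(A)$. Now $0<x<1$, so the vectors $\chi(A)$ of the tight setpairs span $\mathbb R^E$. We first choose a well-structured basis among them. We then represent this basis by a tree and reach a contradiction by counting.

**Lemma 4.1 (Uncrossing Lemma).** *Let $A,B$ be tight, with $\chi(A)$ and $\chi(B)$ nonzero. Then there are tight corners $K,K'$ and positive numbers $\lambda,\mu$ such that*

$$\lambda\chi(A)+\mu\chi(B)=\chi(K)+\chi(K').$$

**Proof:** We have $f(A)=x(A)>0$ and $f(B)=x(B)>0$. Let $K,K'$ and $\lambda,\mu\in\{1,2\}$ be the corners and coefficients in the inequality supplied by Definition 3.1. By that inequality, feasibility, and Lemma 2.2,

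$$\lambda f(A)+\mu f(B)\le f(K)+f(K')\le x(K)+x(K')\le\lambda x(A)+\mu x(B).$$

The two ends are equal, so $K$ and $K'$ are tight. Since $x$ is positive on every edge, the inequality of Lemma 2.2 holds with equality in every coordinate. ■

Write $A\le B$ if $A_1\subseteq B_1$ and $A_2\supseteq B_2$. This is a partial order, and $A\le B$ is equivalent to $\bar B\le\bar A$. The corner $K_{11}$ is the greatest lower bound of $A$ and $B$.

Call $A$ and $B$ *nested* if $A'\le B'$ for some $A'\in\{A,\bar A\}$ and $B'\in\{B,\bar B\}$. Otherwise they *cross*. The next lemma is standard; see [7, Lemmas 4.3 and 4.4] and [3].

**Lemma 4.2.** *Every corner of $A$ and $B$ is nested with both of them. If $A$ and $B$ cross and $C$ is nested with both, then $C$ is nested with every corner.*

**Proof:** Each corner lies below $A$ or $\bar A$, and also below $B$ or $\bar B$. This proves the first statement.

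For the second, reverse setpairs as needed so that $C\le A$ and either $C\le B$ or $\bar C\le B$. The latter would give $\bar A\le\bar C\le B$, which is impossible because $A$ and $B$ cross. Hence $C\le K_{11}$. Every other corner lies below $\bar A$ or $\bar B$, and therefore below $\bar C$. ■

**Lemma 4.3.** *There is a family $\mathcal B$ of $|E|$ tight setpairs with linearly independent vectors such that any two incomparable members $A,B$ satisfy*

$$A_1\subseteq B_2\quad\text{and}\quad B_1\subseteq A_2.\tag{3}$$

**Proof:** Let $\mathcal L$ be a maximal family of pairwise nested tight setpairs with nonzero vectors. Suppose some tight setpair has its vector outside the span of the vectors of $\mathcal L$. Choose such a setpair $A$ that crosses the fewest members of $\mathcal L$. By maximality, $A$ crosses some $B\in\mathcal L$.

By Lemma 4.1, some tight corner of $A$ and $B$ also has its vector outside the span. By Lemma 4.2, this corner is nested with $B$ and with every member of $\mathcal L$ that is nested with $A$. It thus crosses fewer members than $A$ does, a contradiction. So $\mathcal L$ contains a basis $\mathcal B$. Both sides of every member of $\mathcal B$ are nonempty, since its vector is nonzero.

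We now orient the members. Let $M$ be minimal among the members of $\mathcal B$ and their reverses. For each member $B$, nestedness and minimality give $M\le B$ or $M\le\bar B$. Reverse $B$ if needed so that $M\le\bar B$. This changes neither its tightness nor its vector.

For members $A,B$, the relation $\bar A\le B$ is now impossible. It would give both $M\le B$ and $M\le\bar B$, placing the nonempty set $M_1$ inside $B_1\cap B_2$. Hence incomparable members satisfy $A\le\bar B$, which is (3). ■

By (3), members whose first sides intersect are comparable. In particular, the members above any given member form a chain. So $\mathcal B$ is a forest in which the parent of a member is the smallest member strictly above it.

Add a root as the parent of all maximal members, and call the resulting tree $\mathcal T$. Each member $A$ is a node of $\mathcal T$. The *arc of $A$* joins it to its parent.

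**Lemma 4.4.** *For each edge $e$, the arcs of the members $A$ with $e\in\delta(A)$ form a nonempty path $P_e$ in $\mathcal T$.*

**Proof:** There is at least one such member, since $\mathcal B$ is a basis. Let $e=vw$, and put $\mathcal B_v=\{A\in\mathcal B:v\in A_1,\ w\in A_2\}$. Define $\mathcal B_w$ symmetrically.

The members with $v\in A_1$ form a chain that is closed upward. The condition $w\in A_2$ is closed downward. Hence the arcs of $\mathcal B_v$ form a vertical path, possibly empty, and so do the arcs of $\mathcal B_w$. If either family is empty, we are done.

Otherwise let $A$ and $B$ be the top members of $\mathcal B_v$ and $\mathcal B_w$. They are incomparable: for example, $A\le B$ would put $v$ in both $B_1$ and $B_2$.

Let $C$ be the parent of $A$. If $C$ were not an ancestor of $B$, it would be a member incomparable with $B$. Then (3) would give $w\in B_1\subseteq C_2$, so $C\in\mathcal B_v$, contrary to the choice of $A$. Thus the parent of $A$ is an ancestor of $B$. By symmetry, the parent of $B$ is an ancestor of $A$. So $A$ and $B$ have the same parent, and the two vertical paths join into one path. ■

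**Proof of Theorem 3.2:** We use the counting argument of [13]. Put $z=gx$. Then $0<z(e)<1/2$ for all edges, and $z(A)$ is an integer for all $A\in\mathcal B$.

Each edge $e$ distributes one token. It gives $z(e)$ to each of the two end nodes of $P_e$, and $1-2z(e)$ to the highest node of $P_e$. All three amounts are positive.

Consider a member $A$ with children $C^1,\dots,C^t$. Let $h_A$ be the number of paths whose highest node is $A$. The amount that $A$ receives is

$$h_A+z(A)-\sum_{i=1}^t z(C^i).$$

To see this, consider a path $P_e$ containing the node $A$. Its contribution to both quantities is:

- $0$ if it comes from a child and continues to the parent;
- $z(e)$ if it starts at $A$ and goes upward;
- $1-z(e)$ if it comes from a child and ends at $A$;
- $1-2z(e)$ if it uses the arcs of two children.

The amount received is therefore a nonnegative integer. If it were zero, all paths containing $A$ would be of the first kind. Then $\chi(A)=\sum_i\chi(C^i)$, contradicting linear independence. So every member receives at least one token.

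The root also receives a positive amount, since some path uses an arc at the root. The total exceeds $|\mathcal B|=|E|$, although only $|E|$ tokens were distributed. ■

## 5 Half-Consistent Demands

In this section we prove Lemma 3.5. Write $f=f_D$. Let $f(A)$ and $f(B)$ be positive, attained by demands $a$ and $b$ respectively. For $i,j\in\{1,2\}$ set

$$\alpha=r_a-u_a(V_{00}),\qquad \beta=r_b-u_b(V_{00}),\qquad P_j=u_a(V_{0j}),\qquad Q_i=u_b(V_{i0}).$$

These numbers are finite, and

$$f(A)=\alpha-P_1-P_2,\qquad f(B)=\beta-Q_1-Q_2.$$

Exchange $A$ and $B$ if necessary so that $\alpha\ge\beta$. Then $\beta\le\min\{r_a,r_b\}$.

Half-consistency enters only through the next lemma. It says that a light part of one boundary cannot contain an endpoint of the other demand, and that both demands agree on its capacity.

**Lemma 5.1.**

(i) *If $Q_i<\beta/2$, then $f(K_{ij})\ge\alpha-P_j-Q_i$ for some $j\in\{1,2\}$.*

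(ii) *If $P_j<\beta/2$, then $f(K_{ij})\ge\beta-P_j-Q_i$ for some $i\in\{1,2\}$.*

**Proof:** For (i), every $v\in V_{i0}$ has $u_b(v)<\min\{r_a,r_b\}/2$. Half-consistency gives $u_a(v)=u_b(v)$. Hence $u_a(V_{i0})=Q_i$, and $V_{i0}$ contains no endpoint of $a$, because endpoints have infinite capacity.

The endpoint of $a$ in $A_i$ therefore lies in $V_{ij}$ for some $j\in\{1,2\}$. The other endpoint lies in $A_{3-i}$. So $K_{ij}$ separates $a$, and

$$f(K_{ij})\ge r_a-u_a(V_{00}\cup V_{0j}\cup V_{i0})=\alpha-P_j-Q_i.$$

For (ii), the same reasoning shows that $u_b(V_{0j})=P_j$ and that $V_{0j}$ contains no endpoint of $b$. The endpoint of $b$ in $B_j$ lies in some $V_{ij}$ with $i\in\{1,2\}$. The corner $K_{ij}$ separates $b$, which gives the bound. ■

**Proof of Lemma 3.5:** Since $f(B)>0$, one of $Q_1,Q_2$ is below $\beta/2$. Reverse $A$ if needed so that $Q_1<\beta/2$. By Lemma 5.1(i), after reversing $B$ if needed,

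$$f(K_{11})\ge\alpha-P_1-Q_1.\tag{4}$$

If $f(K_{22})\ge\beta-P_2-Q_2$, adding this to (4) gives (1). Assume therefore that

$$f(K_{22})<\beta-P_2-Q_2.$$

Since $f\ge0$, at least one of $P_2,Q_2$ is below $\beta/2$. Moreover, since $\alpha\ge\beta$, neither part of Lemma 5.1 can produce the corner $K_{22}$. Thus

$$P_2<\beta/2\ \Longrightarrow\ f(K_{12})\ge\beta-P_2-Q_1,\tag{5}$$

$$Q_2<\beta/2\ \Longrightarrow\ f(K_{21})\ge\alpha-P_1-Q_2.\tag{6}$$

*Case (i): $P_2<\beta/2$ and $Q_2<\beta/2$.* By (5) and (6),

$$f(K_{12})+f(K_{21})\ge f(A)+f(B).$$

This is (1) with $B$ reversed.

*Case (ii): $P_2<\beta/2\le Q_2$.* By (4) and (5),

$$f(K_{11})+f(K_{12})\ge\alpha+\beta-P_1-P_2-2Q_1=f(A)+2f(B)+(2Q_2-\beta).$$

The last term is nonnegative, so (2) holds.

*Case (iii): $Q_2<\beta/2\le P_2$.* By (4) and (6),

$$f(K_{11})+f(K_{21})\ge2\alpha-2P_1-Q_1-Q_2=2f(A)+f(B)+(2P_2-\beta).$$

The last term is nonnegative, so (2) holds with $A$ and $B$ exchanged. ■

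## 6 Implementation Issues

To separate over a residual LP, give each edge of $F$ capacity 1 and each other edge capacity $x(e)$. For each demand $d$, compute a maximum flow under the vertex capacities $u_d$, using the usual splitting of vertices. By Lemma 2.1, either every flow reaches its requirement or a minimum cut yields a violated constraint. Running the same test at $x=0$ decides whether the residual function is identically zero.

With this oracle, the ellipsoid method finds an optimal basic solution in polynomial time [8]. There are at most $|E|$ iterations, so the whole algorithm runs in polynomial time.

## 7 Examples and Counterexamples

The ratio 2 is tight for (LP). Consider a cycle on $n$ vertices with unit costs and requirement 1 between all pairs. The vector $x\equiv1/2$ costs $n/2$, while every integral solution costs at least $n-1$.

Suppose now that all requirements equal $r$, that terminals have integer capacity $q$, and that nonterminals have capacity 1. If $r\le2q$, Lemmas 3.3 and 3.5 and Theorem 3.2 give an edge of value at least $1/2$ in every nontrivial residual LP. For larger $r$ there is no positive lower bound at all.

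**Theorem 7.1.** *Let $q\ge1$, $r\ge2q+1$, and $m\ge2$ be integers. There is an instance with three terminals, requirement $r$ between each two of them, capacity $q$ on terminals, and capacity 1 on nonterminals, with the following properties.*

*It has $O(m+r)$ vertices and a set $F$ of edges of cost zero. The vector $x\equiv1/m$ on $E-F$ is a basic solution of the residual LP, and is its unique optimum.*

For $q=1$ these are instances of VC-SNDP, for any fixed requirement $r\ge3$.

**Proof:** *The graph.* Let the terminals be $t_1,t_2,t_3$. We first build a graph with black and white nonterminals and with edges colored $1,2,3$, such that:

- the nonterminals induce a tree, each edge of which joins a black vertex to a white vertex;
- each nonterminal has exactly one edge of each color;
- each $t_c$ has degree $m$, and its edges have color $c$ and lead to black vertices.

Start with one black vertex joined to the three terminals. To raise all terminal degrees by one, delete an edge $bt_1$ and add a white vertex $w$ and black vertices $b',b''$. Then add the edges $bw,\ b't_1,\ b''t_1$ in color 1, the edges $wb',\ b''t_2$ in color 2, and the edges $wb'',\ b't_3$ in color 3. After $m-1$ such steps the three properties hold.

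Finally put $\ell=r-q-1$, so that $\ell\ge q$. Join each pair of terminals by $\ell$ paths of length two through new nonterminals. The edges of these paths form $F$.

*Feasibility.* Consider the pair $t_1,t_2$. Direct each edge of color 1 toward its black end, and each edge of color 2 away from its black end. Every tree vertex then has one entering and one leaving edge. The terminal $t_1$ has only leaving edges, and $t_2$ has only entering edges. There is no directed cycle, because the black and white vertices induce a tree.

The directed edges therefore form $m$ internally disjoint paths from $t_1$ to $t_2$, which avoid $t_3$. Under $x\equiv1/m$ they carry one unit of flow. The edges of $F$ carry $\ell$ units directly and $q$ more through $t_3$, for a total of $r$. The other two pairs are symmetric, so $x$ is feasible.

*Tight constraints.* Keep the same pair and orientation. Contract the tree edges of color 3. The result is an oriented tree, whose nodes we call *groups*. A group is either the two ends of a contracted edge or a single black vertex adjacent to $t_3$. Order the groups as $W_1,\dots,W_h$ so that all directed edges between them go forward.

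For $0\le i\le h$, let $S_i$ consist of $t_1$, the groups $W_1,\dots,W_i$, and the middle vertices of the paths of $F$ at $t_1$. Put

$$A^i=(S_i,\ V-S_i-\{t_3\}).$$

Exactly $\ell$ edges of $F$ lie in $\delta(A^i)$, so the residual requirement of $A^i$ is $r-q-\ell=1$. No edge of color 3 lies in $\delta(A^i)$. No directed edge enters $S_i$, so each of the $m$ paths has exactly one edge in $\delta(A^i)$. Hence $A^i$ is tight.

Take the corresponding tight setpairs for the pairs $t_2,t_3$ and $t_3,t_1$ as well.

*Uniqueness.* Let $y\in\mathbb R^{E-F}$ satisfy all these constraints with equality. For a tree vertex $v$, let $y_c(v)$ be the value on its edge of color $c$. Define

$$\Delta_1=y_2-y_3,\qquad\Delta_2=y_3-y_1,\qquad\Delta_3=y_1-y_2.$$

Subtracting the equations for $A^{i-1}$ and $A^i$ shows that the total value entering $W_i$ equals the total value leaving it. For a single black vertex $b$, this says $\Delta_3(b)=0$. For a group with black vertex $b$ and white vertex $w$, it says

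$$y_1(b)+y_2(w)=y_2(b)+y_1(w),$$

that is, $\Delta_3(b)=\Delta_3(w)$. The other two pairs give the same conclusions for colors 1 and 2.

We can therefore label each edge of color $c$ with the common value of $\Delta_c$ at its nonterminal ends. Edges at terminals have label zero. At each tree vertex the three labels sum to zero. Hence the edges with nonzero label form a forest with no vertex of degree one, and so there are no such edges.

It follows that $y$ takes the same value on the three edges at every tree vertex. Since the tree is connected, $y$ is constant. The equation for $A^0$ gives $y\equiv1/m$. Thus $x$ is basic.

Finally, let the cost vector on $E-F$ be the sum of the characteristic vectors of these tight constraints. A feasible solution costs as little as $x$ only if it satisfies all of them with equality. So $x$ is the unique optimum. ■

For $r=2q+1$, the instances of Theorem 7.1 are backup instances with $\rho_{ij}=\lceil r/2\rceil$. Corollary 3.6 still gives ratio 4 for them, because it rounds the weaker relaxation in which terminals have capacity $r/2$. This device does not reach all of VC-SNDP with requirement 3, since that relaxation places no constraint on a cut containing two terminals.
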